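# A Wait-Free Universal Construction with Space Linear in the Point Contention under Unbounded Concurrency

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a wait-free universal construction from ordinary compare-and-swap and fetch-and-add objects for the infinite-arrival model with unbounded concurrency and a memory manager. At every time, the number of allocated base objects is linear in the number of operations pending at that time. Each operation takes a number of steps linear in the maximum point contention while it is pending. The space bound was previously known only with generalized compare-and-swap and bounded concurrency. We also show that both bounds are asymptotically optimal among constructions that treat the implemented type as a black box.

## 1 Introduction

A *universal construction* [3] turns the sequential specification of any type into a wait-free linearizable implementation. In the *infinite-arrival model* [4], new processes may join forever, so a construction cannot reserve memory for each of them in advance. Ideally, its memory at time $T$ should depend only on the *point contention* $k(T)$, the number of operations pending at $T$. Bédin et al. [5] proved that this is impossible with only reads, writes, and *compare-and-swap* (CAS).

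Hadzilacos, Thiessen, and Toueg [1] introduced *generalized compare-and-swap* (GCAS), which can test an inequality instead of an equality. They gave a wait-free universal construction for this model from GCAS and *fetch-and-increment* (F&I). In [2] they showed that its space is linear in the number of processes that have participated so far. They also gave a second construction, which additionally uses *fetch-and-add* (F&A), and whose space is linear in $k(T)$. That construction is wait-free only under *bounded concurrency*: as they explain, an operation can be starved by a stream of newcomers, each of which wins one CAS and crashes.

In this paper, we remove both GCAS and the bounded-concurrency assumption from that result.

| Construction | Base objects | Concurrency | Space at time $T$ is linear in |
|---|---|---|---|
| [1], first of [2] | GCAS, F&I | unbounded | the number of participants so far |
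| Second of [2] | GCAS, F&I, F&A | bounded | $k(T)$ |
| **Theorem 2** | **CAS, F&A** | **unbounded** | $k(T)$ |
| Theorem 21 | CAS, readable F&I | unbounded | $\max_{T'\le T}k(T')$ |

In our main construction, an operation takes $O(k)$ steps, where $k$ is the maximum point contention while it is pending. (The first construction of [2] uses more space, but its step bound is linear in a finer parameter, the contention at the moment the operation gets its timestamp.) Section 9 gives matching space and step lower bounds for black-box constructions. The step lower bound is essentially due to Jayanti [6].

The processes jointly simulate a sequential *server*, which applies operations and reclaims memory. Several ingredients are known:

- Cooperative execution of sequential code goes back to Turek, Shasha, and Prakash [7] and to Barnes [8].
- Serving a list of posted requests is the idea of flat combining [9].
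- Hazard pointers are due to Michael [10] and Herlihy et al. [11]. Announcements of this kind are combined with reference counts in [11, 12].
- As in [2], we keep a list of cells that is traversed hand over hand, and we count granted and returned references separately.

Three further ideas yield our bounds. First, a process never retries while traversing the list. Instead, the server abandons any removal that might endanger it. Second, the server removes cells in the direction opposite to the traversals, so each process obstructs only a constant number of removals per pass. Third, the server withholds responses while there is too much garbage, which keeps enough processes around to collect it.

## 2 Model Sketch

We use the model of [1, 2]. Possibly infinitely many asynchronous processes, any of which may crash, apply atomic operations to base objects. An operation is *pending* from its invocation until its response, so an operation whose owner crashes stays pending forever. The point contention may grow without bound within a single run.

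A CAS object supports reads, writes, and $\mathrm{CAS}(X,a,b)$. The latter replaces the value of $X$ by $b$ if it equals $a$, and reports whether it did. An F&A object holds an integer and supports reads and $\mathrm{F\&A}(X,a)$, which adds $a$ to $X$. For convenience, F&A returns the *new* value. As in [1, 2], a base object has a constant number of fields. Each field holds an integer, a pointer, or one operation, state, or response of the implemented type.

A *memory manager* allocates and frees *cells*, each consisting of a constant number of base objects. A process initializes a cell when it allocates it. There is no garbage collector. An implementation is *memory safe* if it never accesses or frees a cell that is not currently allocated. Its *space* at time $T$ is the number of static base objects plus the number of base objects in cells allocated at $T$.

A type $\mathcal T$ is given by an initial state $s_0$ and a possibly nondeterministic procedure $apply_{\mathcal T}(o,s)$, which returns a new state and a response. A call to $apply_{\mathcal T}$ or to the memory manager counts as one step.

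An implementation is *wait-free* if no process takes infinitely many steps within one operation. It is *linearizable* [13] if, in every run, the complete operations and some of the pending ones can be ordered consistently with $\mathcal T$ and with real-time precedence. It is *strongly linearizable* [14] if these orders can be chosen so that extending a run only extends its order.

## 3 A Space-Efficient Universal Construction From CAS and F&A

**Assumption 1.** $NULL$ is neither an operation nor a response of $\mathcal T$.

The construction has three static components:

1. $C$: an F&A object that issues timestamps, initially 0.
2. $S$: a CAS object storing $(n,\sigma)$, where $n$ numbers the server's next instruction and $\sigma$ holds the server's program counter and its constantly many variables. Initially $n=1$.
3. $H$: a cell that heads a list of cells, with $H.time=0$ and $H.prev=H$.

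Each cell contains the following objects.

| Object | Initial value | Purpose |
|---|---|---|
| $time$ | set at allocation | timestamp of the operation that owns the cell |
| $op$ | $NULL$ | the posted operation |
| $hazard$ | $(0,NULL,0)$ | instruction number, pointer, and conversion count |
| $visitors$ | 0 | number of traversals now at this cell |
| $refs$ | 0 | determines who frees the cell |
| $next$, $prev$ | $NULL$ | list pointers |
| $resp$ | $NULL$ | the response |
| $host$, $guest$ | $NULL$ | link a cell awaiting removal with its predecessor |
| $grants$ | 1 | number of references ever created to the cell |

The objects $visitors$ and $refs$ are F&A objects, and the others are CAS objects. The six objects in the last four rows are *server fields*. A server field stores a pair (stamp, value), with stamp initially 0. Except on line 7, the code shows only the value. Conditions are evaluated from left to right.

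**Algorithm 1: Code for a process.**

```
 1  procedure DoOp(o)
 2      t := F&A(C, 1)
 3      c := H;  F&A(H.visitors, 1)
 4      while c.time < t do                                     // walk
 5          if c.next = NULL then
 6              x := a new cell with time c.time + 1
 7              if not CAS(c.next, (0,NULL), (0,x)) then Free(x)
 8          x := c.next
 9          F&A(x.visitors, 1)
10          F&A(c.visitors, -1);  c := x
11      F&A(c.visitors, -1)
12      c.op := o;  m := 0                                      // post
13      while c.resp = NULL do                                  // help
14          (n, σ) := S;  x := target(σ)
15          c.hazard := (n, x, m)
16          if S.n = n and c.resp = NULL then
17              σ' := Perform(n, σ)
18              if CAS(S, (n,σ), (n+1,σ')) and instruction n is drop(z) then
19                  Adjust(z, z.grants)
20          if not CAS(c.hazard, (n,x,m), (n,NULL,m)) then
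21              m := m + 1;  Adjust(x, -1)
22      r := c.resp;  Adjust(c, -1)
23      return r

24  procedure Adjust(x, a):  if F&A(x.refs, a) = 0 then Free(x)
```

**Algorithm 2: Code for the simulated server.** All its variables are part of $\sigma$. Initially $state=s_0$ and $served=dead=b=0$.

```
25  loop forever                                  // each iteration is a round
26      bOld := b;  b := the number of this instruction
27      h := C
28      last := H                                               // scan
29      while last.time < h and last.next ≠ NULL do
30          last := last.next
31          if last.resp = NULL then
32              if last.op ≠ NULL and dead ≤ 8(h - served) then
33                  (state, r) := apply(last.op, state)
34                  last.resp := r;  served := served + 1;  dead := dead + 1
35              (j, z, m) := last.hazard
36              if z ≠ NULL and j ≥ bOld then
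37                  CAS(last.hazard, (j,z,m), (j,NULL,m+1))
38                  if the third field of last.hazard is m + 1 then
39                      z.grants := z.grants + 1
40                      w := z.host
41                      if w ≠ NULL then {w.next := z; w.guest := NULL; z.host := NULL}
42      w := H                                                  // drop pass
43      while w ≠ last do
44          if w.guest ≠ NULL then {drop(w.guest); w.guest := NULL; dead := dead - 1}
45          x := w.next;  x.prev := w;  w := x
46      y := last                                               // hide pass
47      while y.prev ≠ H do
48          x := y.prev;  w := x.prev;  u := w.prev
49          if x.resp ≠ NULL then
50              w.next := y
51              if u.visitors = 0 and w.visitors = 0 and x.visitors = 0 then
52                  w.guest := x;  x.host := w;  y := w;  go to line 47
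53              w.next := x
54          y := x
```

Each line of Algorithm 2 is split into a constant number of *instructions*, and line 26 is a single instruction. An instruction is one of the following:

- a deterministic computation or branch on the server's variables;
- a call to $apply_{\mathcal T}$, or a read of one base object, whose result is stored in one variable;
- a write to a server field;
- the CAS on line 37, whose result is ignored;
- $\mathrm{drop}(z)$, for a pointer $z$ already held in a variable.

The *target* of an instruction is the cell containing the object it accesses. If there is no such cell, and in particular for a drop, the target is $H$. The instruction and its target are determined by $\sigma$.

$\mathrm{Perform}(n,\sigma)$ carries out the instruction and returns the server's resulting local state. For a drop, it only advances the program counter. To write $v$ to a server field $F$, it does a *stamped write*: it reads $(j,v')$ from $F$ and, if $j<n$, executes $\mathrm{CAS}(F,(j,v'),(n,v))$.

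At a high level, a process performs an operation as follows:

1. It gets a timestamp $t$ and *walks* to the cell with time $t$, appending any missing cells (lines 2–11).
2. It *posts* its operation there (line 12).
3. It *helps* by executing server instructions until its response appears (lines 13–21). Before accessing the target of an instruction, it announces that target in its $hazard$ object.
4. It gives up its cell and returns (lines 22–23).

A round of the server has three passes:

1. The *scan* serves posted operations, unless too many cells of served operations are still in the list. It also converts announced hazards into counted references. This keeps a slow helper protected after the server has stopped looking at that helper's cell.
2. The *drop pass* gives up the cells that were hidden in the previous round and that the scan did not restore. Each is freed when its last reference is returned.
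3. The *hide pass* goes backwards. It tentatively bypasses the cell of a served operation, and undoes the bypass if a walker is nearby. Otherwise it records the cell in its predecessor, so that the next round can drop it without targeting it.

Sections 4–7 prove our main result.

**Theorem 2.** *For every type $\mathcal T$, Algorithms 1 and 2 give a wait-free, strongly linearizable, memory-safe implementation of $\mathcal T$ from CAS and F&A objects in the infinite-arrival model with unbounded concurrency. Moreover:*

1. *At every time $T$, it uses $C$, $S$, and at most $12k(T)+10$ cells.*
2. *Every operation takes $O(k)$ steps, where $k$ is the maximum point contention while it is pending.*

## 4 Definitions and Basic Facts

Fix a run. We use "operation" to mean an operation execution, and we attribute to an operation the steps that its owner takes within it.

For now, suppose that the memory manager never reuses an address and that freed cells continue to work. Theorem 13 removes both suppositions.

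**Definition 3.** Instruction $n$ is *current* while $S.n=n$. It is *completed* by the successful CAS on line 18 that changes $S.n$ to $n+1$. A round *begins* when its line 26 becomes current.

Consider an iteration of the loop on line 13 that is followed by another iteration. It cannot have found $c.resp\ne NULL$ on line 16. So it either found $S.n\neq n$ or executed the CAS on line 18. Hence:

**Observation 4.** During every iteration of the loop on line 13, except possibly an operation's last one, the instruction read on line 14 is completed. In particular, the instruction numbers that an operation writes on line 15 are strictly increasing.

Lemmas 5 and 7 are proved by a single induction on time. We state them separately for readability.

**Lemma 5.** *The server's instructions take effect atomically and in order. Each completed instruction takes effect exactly once, after it becomes current and no later than its completion. The current instruction has taken effect at most once.*

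*Proof.* Nobody performs instruction $n$ before it is current, and the process that completes it has performed it while it was current. A read takes effect when that process does the read. A local computation, a call to $apply_{\mathcal T}$, or a drop takes effect at its completion. Other executions of Perform for these instructions do not modify shared memory.

Suppose instruction $n$ writes a server field $F$. Stamps never decrease. By induction, every earlier instruction $j$ that wrote $F$ left it with stamp at least $j$. A late CAS for instruction $j$ expects a stamp below $j$, so it fails. Line 7 does not interfere either: the server writes a $next$ field only after reading a non-$NULL$ value in it on line 45, and it writes only non-$NULL$ values there.

Thus, while $n$ is current, $F$ can be changed only by a CAS for instruction $n$. The first such CAS succeeds and sets the stamp to $n$, and all later ones fail. The process that completes $n$ either saw stamp $n$ or executed such a CAS. So the write takes effect before the completion.

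Finally, suppose instruction $n$ is the CAS on line 37. Its expected value was previously read from the same object and has a non-$NULL$ pointer. Only line 15 stores such values, and by Observation 4 it never stores the same one twice. So after the first execution of this CAS, the object never again holds the expected value. The instruction takes effect at that first execution. $\square_{\text{Lemma 5}}$

We can therefore treat the server as one sequential process, whose steps occur when its instructions take effect.

**Definition 6.**

- A cell is *appended* if it is $H$ or was installed by a successful CAS on line 7. It is *dropped* once a drop of it takes effect.
- The *list* is the sequence of appended cells that are not dropped, in the order in which they were appended. Predecessors and successors refer to this sequence.
- A cell, and the operation posted in it, are *served* once line 34 writes its $resp$ field. A served cell in the list is *dead*.
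- A cell $x$ becomes *bypassed* when line 50 is executed for it. It remains so until line 41 or 53 restores the pointer to it, or until it is dropped.
- A bypassed cell is *hidden* once it passes the test on line 51.

Note that bypassed cells belong to the list.

**Lemma 7.**

(a) *The appended cells have times $0,1,2,\dots$ in order, and none of these exceeds the value of $C$.*

(b) *Every bypassed cell is dead and has a predecessor and a successor, neither of which is bypassed. For every list cell $w$, $w.next$ is the first list cell after $w$ that is not bypassed, or $NULL$ if there is none.*

(c) *A scan visits cells in increasing order of time, and only cells with time at most $h$. It visits every cell that was appended and unserved when the round began. When it ends, no served cell lies after $last$.*

(d) *A drop pass drops exactly the cells that are hidden when it starts. During the following hide pass, $prev$ gives the predecessor of every list cell after $H$ up to $last$.*

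(e) *Every target is in the list when its instruction is current. Every cell $z$ that passes the test on line 36 is in the list at that time. A cell dropped in round $e$ is not the target of any instruction of round $e$ or later.*

*Proof.* Among the appended cells, only the most recent has $next=NULL$. A process that appends after $c$ has a timestamp $t\geq c.time+1$. This gives (a) and shows that appending preserves (b).

Now consider a round. Let $\ell$ be the value of $last$ left by the previous round, or $H$ for the first round. We also maintain the following facts at the start of each round:

- No cell after $\ell$ is served, and neither $\ell$ nor any later cell has ever been bypassed.
- Every bypassed cell $z$ is hidden, $z.host$ is its predecessor $w$, and $w.guest=z$. All other $host$ and $guest$ fields of list cells are $NULL$.

*The scan.* No cell becomes bypassed or dropped during the scan. By (b), the scan visits only cells that are not bypassed, and skips only bypassed cells. By (a), every cell appended before the round began, including $\ell$, has time at most $h$. So the scan does not stop before any such cell. From $\ell$ onwards it visits consecutive times, so it does not go beyond time $h$. This proves (c).

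Suppose $(j,z,m)$ passes line 36 in round $e$. Then $z$ is the target of the earlier instruction $j$. Since $j\ge bOld$, that instruction belongs to round $e-1$ or $e$. By the induction hypothesis (e), $z$ was not dropped in round $e-1$ or earlier. Round $e$ has dropped nothing yet, so $z$ is in the list. If lines 39–41 are executed and $z$ is hidden, line 41 restores it. This preserves (b) and the description of the $host$ and $guest$ fields.

*The drop pass.* All hidden cells precede $\ell$, and $last$ is not before $\ell$. The pass visits every cell before $last$ that is not bypassed, and hence the predecessor of every hidden cell. So it drops exactly the hidden cells. Dropping a bypassed cell preserves (b). Line 45 is executed after the guest of $w$, if any, is dropped, so it sets $prev$ correctly. This proves (d).

*The hide pass.* This pass starts with no bypassed cell and moves backwards. On line 47, neither $y$ nor any cell before it is bypassed. Hence, on line 50, $x$ is a dead cell whose neighbors $w$ and $y$ are not bypassed. Either the bypass is undone, or the pass sets $y:=w$ and so never bypasses $w$. This preserves (b) and establishes the facts needed for the next round.

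It remains to finish (e). The targets in the round are $H$, cells reached by $next$, $prev$, or $host$ pointers as described above, and the cells $z$ on lines 39–41. All of these are in the list. A cell dropped in this round is hidden from the beginning of the round until its drop. During that interval, the only hidden cells that are targeted are the cells $z$ on lines 39–41, and these are restored. After its drop, the cell is no longer in the list. So it is not a target in this round or later. $\square_{\text{Lemma 7}}$

We next turn to the walks.

**Definition 8.** An operation *occupies* a cell $x$ from its increment of $x.visitors$ until its matching decrement. It *claims* $x$ from the time it reads the pointer $x$ on line 8 (from line 3, if $x=H$) until that decrement.

Thus $x.visitors$ is the number of operations that occupy $x$.

**Lemma 9.** *No claimed cell is hidden or dropped. An operation with timestamp $t$ that finishes its walk does so at the cell with time $t$.*

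*Proof.* Consider the first violation of the first statement. It does not concern $H$, which is never bypassed. A claim on any other cell begins by reading the $next$ field of an occupied cell, which is in the list. By Lemma 7(b), the newly claimed cell is in the list and not bypassed. A cell is hidden before it is dropped. So the violation occurs when some cell $x$ passes the test on line 51 while an operation $o$ claims it. This claim began before the preceding execution of line 50.

Let $v$ be the cell from which $o$ read $x$. By Lemma 7(b), $v$ was then at most two positions before $x$. There are two cases.

**Case 1.** $o$ incremented $x.visitors$ before line 50 took effect. Then line 51 reads a positive value in $x.visitors$.

**Case 2.** Otherwise, $o$ still occupied $v$ at that time, so $v$ was in the list. Cells are never inserted in the middle of the list, so $v\in\{u,w\}$ by Lemma 7(d). Line 51 reads 0 in $v.visitors$, so by that read $o$ has executed line 10, and therefore line 9. The later read of $x.visitors$ then returns a positive value.

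In both cases the test fails, a contradiction.

For the second statement, suppose it holds for all walks finished so far. Then no other operation has posted in the cell with time $t$, so that cell is not served. Hence it is neither bypassed nor dropped, and by Lemma 7(a, b) the walk cannot skip it. $\square_{\text{Lemma 9}}$

**Definition 10.** A *conversion* is a successful CAS on line 37. An operation with timestamp $t$ holds a *reference* to the cell with time $t$, from the time that cell is appended until the operation's F&A on line 22. A conversion of its hazard $(n,x,m)$ gives it a reference to $x$, which it holds until its F&A on line 21. These F&As *return* the references.

**Lemma 11.** *Whenever the server is outside lines 37–39, $x.grants$ is the number of references created to $x$ so far, for every appended cell $x\ne H$. No reference to a dropped cell is created. A call of Adjust on $x$ obtains 0 if and only if its F&A is the last among the one on line 19 for $x$ and those that return the references to $x$.*

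*Proof.* An operation's hazard has a non-$NULL$ pointer only between its lines 15 and 20. In that interval the hazard is converted at most once, and line 20 fails exactly if it was converted. In that case line 21 increments $m$. So the operation's own steps never change the third field of its hazard, and only conversions do.

Therefore line 38 succeeds exactly when line 37 was a conversion. Line 39 counts that reference, and the initial value 1 counts the owner's reference. By Lemma 7(e), a conversion concerns only a cell in the list.

A cell is dropped at most once, and only the process that completes the drop executes line 19. Before its F&A, every Adjust on $x$ obtains a negative value. From that F&A onwards, $x.refs$ equals the number of references not yet returned. $\square_{\text{Lemma 11}}$

In particular, a list cell is never freed. This includes $H$, which is never dropped.

## 5 Proof of Memory Safety and the Space Bound

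The main point is that a helper remains protected however long it is delayed.

**Lemma 12.** *Suppose an operation $o$ passes the test on line 16 for instruction $n$ with target $x$. If $x$ is dropped before $o$ executes line 20 in that iteration, then $o$'s hazard for instruction $n$ is converted before the drop. Hence $o$ holds a reference to $x$ from before the drop until line 21.*

*Proof.* Let $c$ be the cell of $o$. Let $T_0<T_1<T_2$ be the times at which $o$ writes $(n,x,m)$ on line 15, reads $S.n=n$, and reads $c.resp=NULL$. Let $e$ be the round containing instruction $n$. By Lemma 7(e), $x$ is dropped in round $e+1$ or later. So round $e+1$ begins after $T_1$, and its scan ends before the drop. There are two cases.

**Case 1.** $c$ is unserved when round $e+1$ begins. By Lemma 7(c), the scan of that round visits $c$. It finds $c.resp=NULL$ on line 31 and reaches line 35.

**Case 2.** $c$ is served before round $e+1$ begins. It is served after $T_2$, and the same scan then reaches line 35 for $c$.

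In both cases the server executes lines 35–41 for $c$ after $T_0$ and before the drop, in a round no later than $e+1$. In that round $bOld\le n$. From $T_0$ until the drop, $c.hazard$ equals $(n,x,m)$ unless it has been converted. So either it has already been converted, or it passes line 36 and is converted on line 37. $\square_{\text{Lemma 12}}$

**Theorem 13.** *The construction is memory safe, even if the memory manager reuses addresses.*

*Proof.* A cell freed on line 7 was never visible to another process. By Lemma 11, any other cell is freed at most once. This happens only after it is dropped, the F&A on line 19 is done, and all references to it are returned.

We check all accesses to appended cells:

- A walk accesses only cells that it claims. By Lemma 9, these are not dropped.
- On lines 12–22, an operation accesses its own cell while holding a reference to it.
- Perform accesses no cell other than the target. By Lemma 12, the target is either not dropped or protected by a reference.
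- The read and the F&A on line 19, and the F&A on line 21, precede the freeing of the cell by Lemma 11.

So no freed cell is accessed, and its behavior is irrelevant.

Reusing addresses could now matter only by changing the outcome of a comparison. The outcome of a CAS on $S$ is determined by the instruction numbers. The outcome of a CAS on a server field or a hazard is determined by the integer fields and by whether the pointers are $NULL$. All other pointer comparisons are with $H$, with $NULL$, or, on line 43, between two cells that are both in the list while that instruction is current. Thus every run with reuse is, step for step, a run without reuse in which addresses have been renamed. $\square_{\text{Theorem 13}}$

Let $U(T)$ be the number of operations that have a timestamp but are not served at time $T$. Let $D(T)$ be the number of dead cells at $T$.

**Lemma 14.** *At all times, $U(T)\le k(T)$ and $D(T)\le 8U(T)+9$.*

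*Proof.* An operation cannot return before it is served, which gives the first inequality.

The second holds initially, and only serving an operation can increase $D$ or decrease $U$. Just before a service, line 32 guarantees
$$D=dead\le 8(h-served)\le 8U.$$
The service increases $D$ by one and decreases $U$ by one, so afterwards $D\le 8U+9$. $\square_{\text{Lemma 14}}$

**Theorem 15.** *At every time $T$, at most $12k(T)+10$ cells are allocated, including $H$.*

*Proof.* The list has at most $1+U(T)+D(T)\le 9k(T)+10$ cells. Any other allocated cell is either private to an operation on lines 6–7, or dropped and not yet freed.

By Lemma 11, a cell of the second kind can be charged to a pending operation that has yet to finish a call of Adjust on it, on line 19, 21, or 22. An operation is charged for at most one cell for each of these three lines. An operation on lines 6–7 is charged only for its private cell. So at most $3k(T)$ allocated cells are outside the list. $\square_{\text{Theorem 15}}$

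## 6 Proof of Wait-Freedom

For a round $e$, let $U_e$ and $D_e$ be the values of $U$ and $D$ when line 27 reads $C$. These are the values of $h-served$ and $dead$ at the start of the scan. Let $s_e$ and $d_e$ be the numbers of cells served and dropped in round $e$.

**Lemma 16.** *Let $T$ be a time in a round, no earlier than its read on line 27. The round has $O(1+U(T)+D(T))$ instructions after $T$. In particular, round $e$ has $O(1+U_e+D_e)$ instructions.*

*Proof.* By Lemma 7, each of the three passes moves monotonically through list cells with time at most $h$, using $O(1)$ instructions per cell. Apart from $H$, each cell visited after $T$ is either dead at $T$ or belongs to an operation counted in $U(T)$. $\square_{\text{Lemma 16}}$

The next lemma shows that a round with many dead cells drops a constant fraction of them.

**Lemma 17.** *For every complete round $e$, $D_e\le 2d_e+7U_e+1$.*

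*Proof.* Since $D_1=0$, assume $e>1$ and consider the hide pass of round $e-1$. No cell is served or dropped between the start of this pass and the scan of round $e$. So there are exactly $D_e$ dead cells during the pass, and by Lemma 7(c) none lies after $last$. Suppose the test on line 51 succeeds $g$ times and fails $f$ times in this pass.

Every dead cell is either $last$, or tested, or skipped on line 52 because its successor was just hidden. Hence
$$D_e\le 1+f+2g. \tag{1}$$

We now show that $f\le 5U_e$. Number the list cells $x_0,x_1,\dots$. These positions do not change during the pass. Charge a failed test of $x_i$ to an operation that occupied the cell whose $visitors$ object was found to be positive. The position of that cell is between $i-2$ and $i$.

Suppose an operation $o$ is first charged for the test of $x_i$. By Lemmas 7(b) and 9, $o$ occupies at most two cells at once, at most two positions apart, and it only moves forward. So from then on, $o$ occupies only positions that are at least $i-4$. Later tests concern cells $x_j$ with $j<i$, and $o$ can be charged for such a test only if $j\ge i-4$. Thus $o$ is charged at most five times.

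When $o$ is charged, it has a timestamp but has not yet posted. It cannot be served before the scan of round $e$, so it is counted in $U_e$. This proves $f\le 5U_e$.

Finally, the scan of round $e$ restores at most one hidden cell for each unserved cell it visits, and so at most $U_e$ in total. By Lemma 7(d), the other hidden cells are dropped. Hence $g\le d_e+U_e$. Substituting both bounds into (1) proves the lemma. $\square_{\text{Lemma 17}}$

**Theorem 18.** *The construction is wait-free. Every operation takes $O(k)$ steps, where $k$ is the maximum point contention while it is pending.*

*Proof.* Let $o$ get timestamp $t$ at time $T$. Its walk visits cells with increasing times, all at most $t$. By Lemma 9, none of them was dropped by time $T$. So the walk has at most $U(T)+D(T)\le 9k(T)+9$ iterations.

Say that $o$ is *waiting* from the time it posts until it is served. Each iteration of the loop on line 13 takes $O(1)$ steps. By Observation 4, the number of iterations is at most one more than the number of instructions completed while $o$ is waiting. We bound this number.

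Call a round *full* if it begins and ends while $o$ is waiting.

**Claim 18.1.** *A full round $e$ serves only operations with timestamps below $t$. It satisfies $s_e+d_e\ge1$ and has $O(s_e+d_e)$ instructions.*

*Proof.* By Lemma 7(c), the scan visits the cell of $o$. It finds $o$ posted but does not serve it, so $dead>8(h-served)$ at that point. This inequality then holds for the rest of the scan, and no later cell is served. This proves the first statement, and also gives
$$D_e+s_e>8(U_e-s_e).$$
Together with Lemma 17, we get $8U_e<2d_e+7U_e+1+9s_e$. Hence
$$U_e\le 2d_e+9s_e \qquad\text{and}\qquad D_e\le 16d_e+63s_e+1.$$
Since $o$ is counted in $U_e$, we have $s_e+d_e\geq1$. The bound on the number of instructions follows from Lemma 16. $\square_{\text{Claim 18.1}}$

Suppose there is a full round, and let $T_1$ be the time at which the first one begins. The full rounds are consecutive. By Claim 18.1, every operation they serve is counted in $U(T_1)$. Every cell they drop was either dead at $T_1$ or served in one of them. Summing over the full rounds,
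$$\sum_e (s_e+d_e)\le 2U(T_1)+D(T_1)\le 10k(T_1)+9.$$
So there are finitely many full rounds, and together they have $O(k(T_1))$ instructions.

At most two other rounds overlap the waiting period, one at each end. Consider one of them. If it does not read $C$ before the waiting period ends, it contributes $O(1)$ instructions. Otherwise, let $T'$ be the later of that read and the time at which $o$ posts. Then $o$ is pending at $T'$, and by Lemmas 14 and 16 the round contributes $O(k(T'))$ instructions.

The number of steps of $o$ is therefore at most linear in the sum of the point contentions at four or fewer times when $o$ is pending. This sum is finite even if the contention grows without bound during the run. Both statements follow. $\square_{\text{Theorem 18}}$

It follows that at most $O(N^2)$ steps have been taken when $N$ operations have been invoked. So all counters and stamps have $O(\log(N+1))$ bits.

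## 7 Proof of Linearizability

**Theorem 19.** *The construction is strongly linearizable.*

*Proof.* By Lemma 9, distinct operations post in distinct cells. Linearize an operation $o$ at the completion of the instruction that calls $apply_{\mathcal T}$ on line 33 for its cell.

This happens at most once. Indeed, the server next writes a response to that cell, the response is not $NULL$ by Assumption 1, and so the cell never passes line 31 again.

The linearization point follows the invocation of $o$, since the server has read the value that $o$ posted. If $o$ returns, then it has read the value written on line 34. So its linearization point exists and precedes its response, and it returns the response computed at that point. To a pending operation that has a linearization point, we assign the response computed there. We omit the other pending operations.

The variable $state$ is initially $s_0$ and changes only on line 33. By Lemma 5, the operations and their responses, in the order of their linearization points, form a sequential execution of $\mathcal T$.

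Finally, whether a step is a linearization point, and for which operation and response, depends only on the run up to that step. So extending the run only extends the linearization. $\square_{\text{Theorem 19}}$

Theorems 13, 15, 18, and 19 together prove Theorem 2.

## 8 Using Weaker Base Objects

The object $S$ has a constant number of fields, but more than the four used in [1]. This can be avoided.

**Theorem 20.** *Theorem 2 holds with $S$ replaced by a constant number of CAS objects, so that every base object has at most four fields.*

*Proof.* Store $n$ in its own CAS object. Store $\sigma$ in two banks, numbered 0 and 1. Each bank has one stamped CAS object for each server variable, including the program counter. While instruction $n$ is current, bank $n\bmod 2$ holds $\sigma$, with all stamps equal to $n$. Initially, bank 0 has stamps 0. A variable has at most three fields, so each object has at most four.

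On line 14, read $n$ and then bank $n\bmod 2$. If some stamp differs from $n$, then instruction $n$ has been completed, and the process returns to line 13. So Observation 4 still holds.

On line 18, first do a stamped write of each component of $\sigma'$ to the other bank, with stamp $n+1$. Then apply a CAS that changes $n$ to $n+1$. As in Lemma 5, each object of the other bank changes exactly once while $n$ is current, and late writes fail.

The values $\sigma'$ computed by different helpers agree in all but at most one variable, namely the one that receives the result of a read or of $apply_{\mathcal T}$. Thus the bank ends up holding the value $\sigma'$ of one helper, computed while $n$ was current. Lemma 5 holds with that helper's read or call, and the rest of the proof is unchanged. $\square_{\text{Theorem 20}}$

If only F&I is available, a small modification bounds the space by the peak contention. This is never more than the number of participating processes, and it can be arbitrarily smaller.

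**Theorem 21.** *There is a wait-free, strongly linearizable, memory-safe universal construction from CAS and readable F&I objects for the infinite-arrival model with unbounded concurrency. Let $K=\max_{T'\le T}k(T')$. Its space at time $T$ is $O(1+K)$, and each operation has taken $O(K)$ steps by time $T$.*

*Proof.* The object $C$ is only incremented and read. Make four changes:

1. Replace $visitors$ by two F&I objects that count entries and exits. To test for zero, read the exits and then the entries, and compare them.
2. Return a reference to $x$ by incrementing $x.refs$, without freeing $x$. Replace line 19 by $\mathrm{Free}(z)$.
3. On line 49, also require $x.refs=x.grants$.
4. Delete the inequality on line 32.

If the two counts in the first change are equal, the cell was unoccupied at the first read. If they differ, it was occupied at some time between the two reads. These are the only properties of the test used in Lemmas 9 and 17. Lemmas 5, 7, 9, 12, and 16, the first two statements of Lemma 11, and Theorem 19 hold with the same proofs.

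When a cell is hidden, all references to it have been returned, by the third change. If it is dropped in the next round, no reference to it was created in between, because a conversion would have restored it. So nobody holds a reference to a cell when it is dropped. By Lemmas 9 and 12, nobody accesses it afterwards. Memory safety follows as in Theorem 13.

Now consider the rounds completed by time $T$. A dead cell rejected by the new condition on line 49 had an unreturned reference when the hide pass started. Each pending operation holds at most two references, so a pass rejects at most $2K$ cells in this way. The proof of Lemma 17 therefore gives
$$D_e\le 2d_e+7U_e+2K+1\le 2d_e+9K+1.$$
Since $s_e\le U_e\le K$,
$$D_{e+1}=D_e+s_e-d_e\le (D_e+11K+1)/2.$$
By induction, at most $11K+1$ cells are dead when a round begins. Hence $D\le 12K+1$ at all times up to $T$. Each operation is responsible for at most one allocated cell outside the list, so the space is $O(1+K)$.

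By the fourth change and Lemma 7(c), an operation is served no later than the first round that begins after it posts. Its walk is bounded as in Theorem 18, and Lemma 16 bounds the at most two rounds for which it waits. This gives wait-freedom and the step bound. $\square_{\text{Theorem 21}}$

## 9 Lower Bounds for Black-Box Constructions

Call the operations, states, and responses of $\mathcal T$ *items*.

**Definition 22.** A construction is *black-box* if it treats items as indivisible, in the following sense.

- A process obtains an item only as $s_0$, as the argument of its own invocation, by calling $apply_{\mathcal T}$ on items it holds, or from a base object that stores the item. It stores and returns only items that it holds.
- A base object stores at most $\beta$ items, for some constant $\beta$. Initially, and when newly allocated, it stores none other than $s_0$.
- A step that obtains an item from a base object does not change shared memory.

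The last condition holds for reads and writes, for CAS and GCAS with Boolean results, and for F&I and F&A on integers. Our constructions and that of [1] are black-box. Part 2 below is essentially Jayanti's bound [6]. We include its short proof for this model.

**Theorem 23.** *There is a type such that, for every wait-free linearizable black-box construction and every $k\geq1$:*

1. *Some run reaches a time at which the point contention is $k$ and the space is at least $k/\beta$.*
2. *In some run with $k$ operations, one of them takes at least $k$ steps.*

*Proof.* The operations of the type are the positive integers, and its states are finite sequences of operations, initially empty. Applying $o$ to $s$ gives the state $s\cdot o$ and the response $\langle s\cdot o\rangle$, which is an item distinct from every state. All invocations below use distinct integers.

*Part 1.* We build the run in $k$ stages, each of which leaves one more operation pending. At the end of each stage, the latest response lists all operations invoked so far.

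A stage uses a new process $p$ with an operation $o$, and an auxiliary process $q$. Alternately, let $q$ run one operation alone to completion and let $p$ take one step. Start with $q$, and let the first step of $p$ be its invocation. By wait-freedom and linearizability, some response of $q$ eventually lists $o$. End the stage at the first such response. It has the form $\langle s\cdot a\cdot o\cdot a'\rangle$, where $a$ and $a'$ are the last two operations of $q$.

Process $p$ has taken exactly one step since $a$ was invoked. If that step obtained an item from a base object, delete it from the run. It did not change shared memory, so $q$ behaves as before. Now $p$ holds no item that mentions $a$. In particular, it holds no member of
$$W=\{a,\ \ s\cdot a,\ \ \langle s\cdot a\cdot o\rangle\}.$$
Its response must be $\langle s\cdot a\cdot o\rangle$, so $o$ is still pending. Process $p$ takes no steps in later stages.

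After $k$ stages, the point contention is $k$. If any one of the stopped processes now runs alone, it must obtain its response. A call to $apply_{\mathcal T}$ produces $\langle s\cdot a\cdot o\rangle$ only from $s\cdot a$, produces $s\cdot a$ only using $a$, and never produces $a$. So the first member of its set $W$ that the process obtains comes from a base object, and was already stored there at the end of stage $k$. The $k$ sets $W$ are disjoint. Hence the base objects store at least $k$ distinct items at that time.

*Part 2.* Let $k$ processes each perform one operation. Schedule them in phases, with every unfinished process taking one step per phase. A state computed in one phase can be passed to $apply_{\mathcal T}$ only in a later phase. So every sequence computed by the end of phase $i$ has length at most $i$. The operation linearized last returns a sequence of length $k$, and therefore takes at least $k$ steps. $\square_{\text{Theorem 23}}$

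## 10 Conclusion

We showed that CAS and F&A suffice for a wait-free universal construction whose space is linear in the current point contention, with no bound on concurrency. Its step complexity is linear in the maximum point contention during an operation. Both bounds are asymptotically optimal for black-box constructions.

We leave two questions open. The first is whether CAS and F&I suffice for space linear in the current contention, rather than the peak contention of Theorem 21. The second is whether our space bound can be combined with the finer step bound of the first construction of [2], which depends only on the contention when an operation gets its timestamp.

## References

[1] V. Hadzilacos, M. Thiessen, and S. Toueg, "Generalized compare and swap," arXiv:2410.19102, 2024.

[2] V. Hadzilacos, M. Thiessen, and S. Toueg, "Generalized compare-and-swap and space-efficient universal constructions for the infinite-arrival model," arXiv:2605.19237, 2026.

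[3] M. Herlihy, "Wait-free synchronization," *ACM TOPLAS*, vol. 13, no. 1, pp. 124–149, 1991.

[4] M. Merritt and G. Taubenfeld, "Computing with infinitely many processes," in *DISC*, pp. 164–178, 2000.

[5] D. Bédin, F. Lépine, A. Mostéfaoui, D. Perez, and M. Perrin, "Wait-free CAS-based algorithms: The burden of the past," in *DISC*, LIPIcs vol. 209, pp. 11:1–11:15, 2021.

[6] P. Jayanti, "A lower bound on the local time complexity of universal constructions," in *PODC*, 1998.

[7] J. Turek, D. Shasha, and S. Prakash, "Locking without blocking: Making lock based concurrent data structure algorithms nonblocking," in *PODS*, 1992.

[8] G. Barnes, "A method for implementing lock-free shared-data structures," in *SPAA*, 1993.

[9] D. Hendler, I. Incze, N. Shavit, and M. Tzafrir, "Flat combining and the synchronization-parallelism tradeoff," in *SPAA*, pp. 355–364, 2010.

[10] M. M. Michael, "Hazard pointers: Safe memory reclamation for lock-free objects," *IEEE TPDS*, vol. 15, no. 6, 2004.

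[11] M. Herlihy, V. Luchangco, P. Martin, and M. Moir, "Nonblocking memory management support for dynamic-sized data structures," *ACM TOCS*, vol. 23, no. 2, 2005.

[12] R. Nikolaev and B. Ravindran, "Snapshot-free, transparent, and robust memory reclamation for lock-free data structures," in *PLDI*, 2021.

[13] M. P. Herlihy and J. M. Wing, "Linearizability: A correctness condition for concurrent objects," *ACM TOPLAS*, vol. 12, no. 3, pp. 463–492, 1990.

[14] W. Golab, L. Higham, and P. Woelfel, "Linearizable implementations do not suffice for randomized distributed computation," in *STOC*, 2011.
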